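# Tilted MGDA Is Optimal under Generalized Smoothness, and Exact MGDA Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds for the multiple gradient descent algorithm (MGDA) under generalized $\ell$-smoothness are set by the objective with the largest initial gap. We ask which objectives really determine the cost of reaching an $\epsilon$-accurate Pareto stationary point that worsens no objective. We answer with a formula for the minimax oracle complexity that covers arbitrary smoothness functions and gaps. It is tight up to a universal rescaling of the gaps, universal constants and, in the stochastic setting, one logarithm.

Under $(L_0,L_1)$-smoothness with gaps $\Delta_1\le\dots\le\Delta_K$, the deterministic complexity is $\Theta(\Delta_1(L_0+L_1^2\Delta_{K-1})\epsilon^{-2})$. The largest gap plays no role, and may be infinite, while the second largest is unavoidable. For quadratic $\ell$, two objectives are exponentially harder than one. An optimal method tilts the conflict-avoidant (CA) direction by at most $\epsilon$. The tilt is necessary: under $(L_0,L_1)$-smoothness we determine the complexity for every prescribed iteration-wise CA distance, and at distance zero $\Delta_K$ replaces $\Delta_{K-1}$.

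## 1 Introduction

Multi-task learning trains one model on several losses at once (Sener & Koltun, 2018). This is a multi-objective optimization (MOO) problem,
$$\min_{x\in\mathbb R^m}F(x):=(f_1(x),\dots,f_K(x)),\qquad K\ge2.$$
A large gradient can dominate an update and damage the other objectives. MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) prevents this by following the CA direction, the shortest vector in the convex hull of the gradients. Later methods approximate that direction and measure the error by the **CA distance** (Fernando et al., 2023; L. Chen et al., 2023; Xiao et al., 2023).

The curvature of a neural network loss tends to grow with its gradient norm (J. Zhang et al., 2020). Q. Zhang, Xiao, Zou & Ji (2025) proved that MGDA still converges under such generalized smoothness, with $\mathcal O(\epsilon^{-2})$ deterministic or $\mathcal O(\epsilon^{-4})$ stochastic samples. Their proof bounds every gradient by one constant $M$, derived from the largest initial gap, and then works with curvature about $\ell(M)$.

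For one objective this would be wasteful. Its gradient vanishes at a solution, so for subquadratic $\ell$ the leading term of the complexity involves only $\ell(0)$. At a Pareto stationary point, however, large gradients may cancel while each objective stays sharply curved. This suggests the following question.

> **Q.** *Which objectives must pay for generalized smoothness, and does following the CA direction pay more than necessary?*

The question has **two difficulties**. A weighted sum of generalized smooth functions need not be generalized smooth, so single-objective bounds do not transfer. Also, a steep objective has high curvature but receives a small weight, and these effects must be balanced at every gradient scale.

### 1.1 Our Contributions

We study the cost of finding an $\epsilon$-accurate Pareto stationary point $x$ with $F(x)\le F(x_0)$.

**Minimax complexity for every $\ell$.** We define explicit quantities $\mathcal C_1$ and $\mathcal C_3$, and show that the complexity is $\mathcal C_1\epsilon^{-2}+\sigma^2\mathcal C_3\epsilon^{-4}$, where $\sigma^2$ is the gradient variance (Theorems 1–3). Each objective may have its own smoothness function, with no growth restriction. The lower bounds cover all randomized algorithms.

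**One steep objective is free, but two are not.** Under $(L_0,L_1)$-smoothness only the smallest and second largest gaps matter. Linear growth of $\ell$ is the exact threshold for the largest gap to be free. At quadratic growth, two objectives need exponentially more queries than one (Corollary 1).

**The price of a small CA distance.** Under $(L_0,L_1)$-smoothness we give matching bounds for every CA tolerance $\tau\ge0$ (Theorem 4). Exact MGDA can be slower than the optimum by an unbounded factor, even with step sizes chosen from full knowledge of $F$.

| Method | CA distance | Allowed increase of an objective | Oracle calls |
|---|---|---|---|
| Single-loop MGDA (Q. Zhang et al., Thm. 1) | $\mathcal O(\epsilon)$ on average | constant | $\gtrsim K\Delta_K^2(L_0+L_1^2\Delta_K)\epsilon^{-2}$ |
| With warm start (Q. Zhang et al., Thm. 3) | $\mathcal O(\epsilon)$ at every step | constant | $\mathcal O(\epsilon^{-11})$ |
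| **Exact MGDA, best step sizes (Thm. 4)** | $0$ | $0$ | $\Theta(\Delta_1(L_0+L_1^2\Delta_K)\epsilon^{-2})$ |
| **Tilted MGDA (Thm. 1)** | $\le\epsilon$ at every step | $0$ | $\mathcal O(\Delta_1(L_0+L_1^2\Delta_{K-1})\epsilon^{-2})$ |
| **Any algorithm (Thms. 2 and 5)** | unrestricted | $c\Delta_1$ | $\Omega(\Delta_1(L_0+L_1^2\Delta_{K-1})\epsilon^{-2})$ |

*Table 1: Deterministic results under $(L_0,L_1)$-smoothness for small $\epsilon$. The first row shows the number of iterations prescribed by that theorem. The constant $c>0$ is universal.*

### 1.2 Related Works

**Gradient-based multi-objective optimization.** Fliege et al. (2019) proved the $\epsilon^{-2}$ rate for smooth objectives, and Chayti et al. (2026) treat general norms with a bound in terms of the largest gap. Zhuo et al. (2026) obtain $\mathcal O(\epsilon^{-3})$ samples under the stronger assumption of mean-square generalized smoothness, with one fixed bound on all gaps.

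J. Chen et al. (2024) show that rescaling imbalanced objectives improves linear rates for strongly convex problems, and leave nonconvex imbalance for future work. Our stochastic method also rescales a gradient. CAGrad (Liu et al., 2021) and SDMGrad (Xiao et al., 2023) bias the update toward a reference gradient to express a preference. Our tilt has a similar form, but its purpose is to compensate for curvature.

**Generalized smoothness.** The $(L_0,L_1)$ condition is due to J. Zhang et al. (2020), and $\ell$-smoothness to Li et al. (2023). Vankov et al. (2024) and Tyurin (2025) give refined single-objective rates. Vankov et al. also note that adding a Lipschitz smooth function preserves $(L_0,L_1)$-smoothness with a larger $L_0$, which is related to why one steep objective is free.

Cancellation of large gradients drives the lower bounds of Rudomanov et al. (2026) for convex $(L_0,L_1)$-smooth finite sums. Liang & Luo (2026) show that componentwise $(L_0,L_1)$-smoothness alone gives no finite dimension-free complexity for nonconvex finite sums. Those works fix the weights, whereas here the weights adapt to the gradients. We know of no earlier lower bound that identifies the dependence of MOO on $\ell$, on the individual gaps, or on the CA tolerance.

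## 2 Preliminaries

### 2.1 Generalized smoothness

**Definition 1** (Li et al., 2023). Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A $C^2$ function $f:\mathbb R^m\to\mathbb R$ is *$\ell$-smooth* if $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for all $x$.

The case $\ell(a)=L_0+L_1a$ is $(L_0,L_1)$-smoothness. Put $\psi(a)=\int_0^a r\,dr/\ell(r)$. Since $\ell$ is non-decreasing,
$$\psi(a)\ge\frac{a^2}{2\ell(a)},\qquad \psi(\lambda a)\le\lambda^2\psi(a)\quad(\lambda\ge1).\tag{1}$$
We use the following forms of the gradient bound and descent lemma of Li et al. (2023). They are proved in Appendix A.

**Lemma 1.** Let $f$ be $\ell$-smooth and let $a=\|\nabla f(x)\|$.

(a) $\psi(a)\le f(x)-\inf f$.

(b) If $\|p\|\le a/\ell(2a)$, then $f(x+p)\le f(x)+\langle\nabla f(x),p\rangle+\frac12\ell(2a)\|p\|^2$.

### 2.2 CA direction and CA distance

The *CA direction* $d^*(x)$ is the point of least norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_K(x)$. Its optimality condition is
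$$\langle\nabla f_i(x),d^*(x)\rangle\ge\|d^*(x)\|^2\quad\text{for all }i,\tag{2}$$
with equality for every objective that has positive weight. The *CA distance* of a direction $d$ at $x$ is $\|d-d^*(x)\|$.

### 2.3 Pareto concepts and oracle complexity

**Definition 2.** A point $x$ is an *$\epsilon$-accurate Pareto stationary point* if $\|d^*(x)\|\le\epsilon$. It is an *$\epsilon$-solution* if, in addition, $f_i(x)\le f_i(x_0)$ for all $i$.

The second condition is what makes the problem multi-objective. Without it, one could minimize $f_1$ and ignore the rest.

One oracle call returns the gradients, exact or stochastic, of all $K$ objectives at one point. The *complexity* is the least number of calls with which a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$, on every instance and in every dimension. Our lower bounds hold even if each call also returns the exact values $F(x)$.

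## 3 MGDA Algorithms for Imbalanced Objectives

### 3.1 Tilted MGDA

By (2), the CA direction gives all active objectives the same first-order decrease. The most curved one therefore limits the step size.

Let $s$ and $n$ be the largest and second largest gradient norms. Add to $d^*$ a vector of length $\theta$ along the largest gradient. The first-order decrease of that objective grows by $\theta s$, and that of any other shrinks by at most $\theta n$. When $s\gg n$, a tiny tilt allows a much longer step.

**Algorithm 1: Tilted MGDA** (accuracy $\epsilon$, CA tolerance $\tau\ge0$)

For $t=0,1,\dots$:

1. Compute $g_i=\nabla f_i(x_t)$, $d^*=d^*(x_t)$ and $D=\|d^*\|$. If $D\le\epsilon$, return $x_t$.
2. Choose $j\in\arg\max_i\|g_i\|$. Set $s=\|g_j\|$ and $n=\max_{i\ne j}\|g_i\|$.
3. Set $\theta=\min\{\tau,D^2/(2n)\}$ and $d_t=d^*+\theta g_j/s$.
4. Set $\displaystyle\alpha_t=\min_i\frac{\langle g_i,d_t\rangle}{\ell_i(2\|g_i\|)\,\|d_t\|^2}$ and $x_{t+1}=x_t-\alpha_td_t$.

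Here $\ell_i$ is the smoothness function of $f_i$. The method does not need to know the initial gaps.

### 3.2 Stochastic MGDA with One Clipped Gradient

Let $M_i\in(0,\infty]$ be the gradient bound for $f_i$ defined in Section 4.1. Label the objectives so that $M_K$ is largest, and put
$$N=\max_{i<K}M_i,\qquad \bar L=\max_{i<K}\ell_i(2M_i),\qquad \xi=\epsilon/20,$$
where $\ell_i(\infty)=\sup\ell_i$. Let $P$ be the least nonnegative integer with $2^P\xi\ge\sigma$.

The method clips the last gradient to norm $N$. Clipping also shrinks its noise, so this gradient needs few samples when it is large. The other gradients are reused until they may have drifted. All estimates are geometric medians of mini-batch means.

**Algorithm 2: Stochastic MGDA with one clipped gradient**

If $\min_iM_i\le\epsilon$, return $x_0$. Otherwise, for $t=0,1,\dots$:

1. If $t=0$, or the path length since the last refresh is at least $\xi/\bar L$, refresh the estimates $\hat g_i$ of $\nabla f_i(x_t)$, $i<K$, to accuracy $\xi$.
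2. For $r=2^P\xi,2^{P-1}\xi,\dots,\xi$, estimate $\nabla f_K(x_t)$ by $\hat g$ to accuracy $r$, and put $\omega=\min\{1,N/\|\hat g\|\}$. Stop as soon as $\omega r\le\xi$, and set $\hat g_K=\omega\hat g$.
3. Let $\hat d$ be the point of least norm in the convex hull of $\hat g_1,\dots,\hat g_K$. If $\|\hat d\|\le4\xi$, return $x_t$.
4. Set $\Lambda=\max\{\bar L,\ \omega\,\ell_K(2\|\hat g\|+2r)\}$ and $x_{t+1}=x_t-(\xi/\Lambda)\,\hat d/\|\hat d\|$.

## 4 Complexity Analysis under Generalized Smoothness

### 4.1 Deterministic setting

**Assumption 1.** Each $f_i$ is $\ell_i$-smooth.

**Assumption 2.** $f_i(x_0)-\inf f_i\le\Delta_i$, where $\Delta_i\in(0,\infty]$ and $\Delta_{\min}:=\min_i\Delta_i<\infty$.

Let $\psi_i$ correspond to $\ell_i$, and put $M_i(z)=\sup\{a:\psi_i(a)\le z\}$. By Lemma 1(a), $M_i:=M_i(\Delta_i)$ bounds $\|\nabla f_i\|$ wherever $f_i\le f_i(x_0)$.

Write $\Delta=(\Delta_1,\dots,\Delta_K)$. Call a tuple $(j,k,s,\omega)$ *admissible for $\Delta$* if
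$$j\ne k,\qquad 0<s<\infty,\qquad 0<\omega\le1,\qquad s\le M_j(\Delta_j),\qquad \omega s\le M_k(\Delta_k).$$
For $q\in\{1,3\}$ define
$$\boxed{\ \mathcal C_q(\Delta)=\sup_{(j,k,s,\omega)\text{ admissible}}\ \omega^q\,\ell_j(s)\,\min\{\Delta_{\min},\ \omega\Delta_j\}.\ }\tag{3}$$

A tuple describes objective $j$, with gradient norm $s$ and relative weight $\omega$, being cancelled by objective $k$. The weighted curvature is $\omega\ell_j(s)$, and the available decrease is $\min\{\Delta_{\min},\omega\Delta_j\}$. The weight also multiplies the noise variance by $\omega^2$, which explains $q=3$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Every step of Algorithm 1 decreases every objective and has CA distance at most $\tau$. If $\tau\ge\epsilon$, the algorithm returns an $\epsilon$-solution after at most $9\,\mathcal C_1(4\Delta)/\epsilon^2$ steps.

The proof is in Appendix B.1. It tracks the relative progress of only two objectives, so the bound has no factor of $K$.

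**Theorem 2.** There is a universal $c>0$ such that, whenever $\epsilon\le c\min_iM_i(\Delta_i/8)$, the complexity under Assumptions 1 and 2 is at least $c\,\mathcal C_1(\Delta/8)/\epsilon^2$.

Some restriction on $\epsilon$ is needed, because $x_0$ is already an $\epsilon$-solution when $\epsilon\ge\min_iM_i$.

The formal version and proof are in Appendix B.3. Two objectives pull in opposite directions along one coordinate, so every acceptable point lies where both gradients are large. In that region, objective $j$ can hide an arbitrary smooth problem with curvature of order $\ell_j(s)$. The formal version also allows the objectives to increase by a limited amount.

**Corollary 1.** Suppose all $\ell_i=\ell$, and $\Delta_1\le\dots\le\Delta_K$ with $\Delta_{K-1}<\infty$. The following hold for all sufficiently small $\epsilon$.

(a) If $\ell(a)=L_0+L_1a$, the complexity is $\Theta\big(\Delta_1(L_0+L_1^2\Delta_{K-1})\,\epsilon^{-2}\big)$, even if $\Delta_K=\infty$.

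(b) If $\Delta_K=\infty$ and $M_{K-1}(4\Delta_{K-1})<\infty$, the complexity is finite if and only if $\ell(a)=\mathcal O(a)$ as $a\to\infty$.

(c) If $\ell(a)=1+a^\gamma$ with $1<\gamma<2$, and $\Delta_1\ge1$, the complexity is
$$\Theta_\gamma\!\left(\frac{\Delta_1\Delta_{K-1}^{\gamma/(2-\gamma)}}{\epsilon^2}\,\min\left\{\frac{\Delta_K}{\Delta_1},\Big(\frac{\Delta_K}{\Delta_{K-1}}\Big)^{1/(2-\gamma)}\right\}^{\gamma-1}\right).$$

(d) If $\ell(a)=1+a^2$ and all gaps equal $\Delta_1\ge1$, the complexity lies between $\Omega(\Delta_1e^{\Delta_1/4}\epsilon^{-2})$ and $\mathcal O(\Delta_1e^{8\Delta_1}\epsilon^{-2})$. A single such objective needs only $\mathcal O(\Delta_1\epsilon^{-2})$ calls.

The proof is in Appendix B.4. For $K=2$, part (a) says that only the smaller gap matters. With equal gaps, it shows that the curvature of order $\ell(M)$ in the analysis of Q. Zhang et al. (2025) is intrinsic, although it is avoidable for one objective.

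### 4.2 Stochastic setting

**Assumption 3.** Each oracle call uses fresh randomness and returns unbiased estimates of the $K$ gradients, each with variance at most $\sigma^2$.

Define $Q(\Delta)=\mathcal C_1(\Delta)\epsilon^{-2}+\sigma^2\mathcal C_3(\Delta)\epsilon^{-4}$.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) Suppose $\epsilon<\min_iM_i$ and $Q:=Q(16\Delta)<\infty$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, Algorithm 2 decreases every objective at every step and returns an $\epsilon$-solution after $\mathcal O(Q\log(KQ/\delta))$ calls.

(b) Under the condition of Theorem 2, the complexity is at least $c\,Q(\Delta/8)$.

The proofs are in Appendices B.2 and B.3.

Q. Zhang et al. assume a common $\ell$ for which $a^2/\ell(a)$ is increasing. On this class, with ordered gaps and $M_{K-1}<\infty$, we have $\mathcal C_3(\Delta)=\Delta_1\ell(M_{K-1})$ (Appendix B.4). The largest gap therefore does not enter the leading stochastic term, even when it enters the deterministic term.

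## 5 Complexity Analysis under Iteration-wise CA Distance

We now ask whether the tilt can be removed. A *$\tau$-CA method* outputs the last point of a path satisfying, at every step,
$$x_{t+1}=x_t-\alpha_td_t,\qquad\alpha_t\ge0,\qquad\|d_t-d^*(x_t)\|\le\tau,\qquad F(x_{t+1})\le F(x_0).\tag{4}$$
Each step is charged at least one oracle call. The step sizes are unrestricted, and the objectives need not decrease monotonically. Algorithm 1 is such a method.

**Theorem 4.** Let gradients be exact, let all $\ell_i(a)=L_0+L_1a$ with $L_0,L_1>0$, and let $\Delta_1\le\dots\le\Delta_K$ with $\Delta_{K-1}<\infty$. Put
$$\Delta^{\tau}=\operatorname{median}\Big\{\Delta_{K-1},\ \frac{\epsilon^2}{L_1\tau},\ \Delta_K\Big\},$$
where $\epsilon^2/0=\infty$. There is $\epsilon_0=\epsilon_0(L_0,L_1,\Delta_1)>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\tau\ge0$, the complexity of $\tau$-CA methods is
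$$\Theta\!\left(\frac{\Delta_1\,(L_0+L_1^2\Delta^\tau)}{\epsilon^2}\right).$$
The implied constants are universal, and Algorithm 1 attains the bound.

A tolerance of $\epsilon^2/(L_1\Delta_{K-1})$ already gives the unrestricted optimum. Below it, the cost contains a term $L_1\Delta_1/\tau$, which grows until the largest gap is paid in full. Under ordinary $L$-smoothness there is no such trade-off.

The proof is in Appendix C. The hard instance has dimension four and forces every path (4) to wind along a helix. A step of length $\eta$ raises the logarithm of the steepest objective by order $\eta^2$. A direction close to $d^*$ recovers almost none of this increase, so the steps must be short on average.

## 6 Conclusion

The cost of generalized smoothness in MOO is set by pairs of objectives whose gradients can cancel, as expressed by (3). Under $(L_0,L_1)$-smoothness, a single steep objective costs nothing, provided the update may deviate slightly from the CA direction.

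For quadratic or faster growth, the constant rescaling of the gaps between our upper and lower bounds is significant, as Corollary 1(d) shows. We count queries to all $K$ gradients and solve the weight subproblem exactly. Algorithm 2 needs $\sigma$ and the gap bounds, and we claim no CA distance for it. The stochastic counterpart of Theorem 4 is not addressed here.

## References

- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- E. M. Chayti, A. Mirrokni, M. Jaggi. Geometry-aware multi-objective optimization: norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253, 2024.
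- L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. *NeurIPS*, 2023.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* 350, 2012.
- H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, T. Chen. Mitigating gradient bias in multi-objective learning: a provably convergent approach. *ICLR*, 2023.
- J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.
- J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 2019.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
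- B. Liu, X. Liu, X. Jin, P. Stone, Q. Liu. Conflict-averse gradient descent for multi-task learning. *NeurIPS*, 2021.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2015.
- M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin. Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
- O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
- A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. *ICML*, 2025.
- D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, S. U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800, 2024.
- P. Xiao, H. Ban, K. Ji. Direction-oriented multi-objective learning: simple and provable stochastic algorithms. *NeurIPS*, 2023.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.
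- Q. Zhang, P. Xiao, S. Zou, K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025. arXiv:2405.19440.
- F. Zhuo, Y. Yang, Y. Zhou. ClipVR-MGDA: optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

## A Auxiliary Lemmas

**Proof of Lemma 1.** Both parts are trivial if $a=0$, so assume $a>0$.

(a) We may assume $\inf f>-\infty$. Follow the maximal solution of $\dot z=-\nabla f(z)/\|\nabla f(z)\|$ from $x$, and put $a(t)=\|\nabla f(z(t))\|$. Then $\frac d{dt}f(z)=-a(t)$ and $\dot a(t)\ge-\ell(a(t))$. Hence $f(z(t))-\psi(a(t))$ is non-increasing.

We also have $\inf_ta(t)=0$. If the solution ends in finite time, it converges to a critical point, and otherwise $\int_0^\infty a(t)\,dt<\infty$. The claim follows from $f(x)-\psi(a)\ge\inf f-\psi(a(t))$.

(b) Suppose $\|\nabla f(x+tp)\|$ first reaches $2a$ at some $t<1$. Then $2a\le a+t\ell(2a)\|p\|<2a$, a contradiction. So the Hessian has norm at most $\ell(2a)$ on the segment, and Taylor's formula applies. ∎

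**Lemma 2.** Let $\Delta_{i_0}=\Delta_{\min}$.

(a) If $a\le\min_iM_i$ is finite and positive, then $\mathcal C_1(\Delta)\ge\mathcal C_3(\Delta)\ge a^2/2$.

(b) Fix an index $i_1$. Suppose that step $t$ of a path from $x_0$ decreases each $f_i$ by at least $p_t/\omega_{t,i}$, where $p_t>0$ and $0<\omega_{t,i}\le1$. Then
$$\sum_t\frac{p_t}{\min\{\Delta_{\min},\ \omega_{t,i_1}\Delta_{i_1}\}}\le2.$$

*Proof.* (a) Use the tuple $(i_0,k,a,1)$ with any $k\ne i_0$. By (1), $\Delta_{i_0}\ell_{i_0}(a)\ge\psi_{i_0}(a)\ell_{i_0}(a)\ge a^2/2$.

(b) The function $f_{i_0}/\Delta_{i_0}+f_{i_1}/\Delta_{i_1}$, with $1/\infty=0$, decreases by at least the $t$-th summand at step $t$. Its total decrease is at most $2$. ∎

**Lemma 3.** For each $i$ and $a>0$ there is a convex, non-decreasing, $\ell_i$-smooth function $h_{i,a}:\mathbb R\to\mathbb R$ with $h_{i,a}(t)=at$ for $t\ge0$ and $\inf h_{i,a}\ge-2\psi_i(a)$. In particular, $h_{i,a}(t)\ge at$ for all $t$.

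*Proof.* On $[0,a]$ put $\lambda(p)=\min\{\ell_i(p),A\sqrt{p(a-p)}\}$. The function $1/\lambda$ is integrable, and for large $A$ we have $\int_0^ap\,dp/\lambda(p)\le2\psi_i(a)$.

Invert $t(p)=-\int_p^adr/\lambda(r)$, and extend the inverse $p(t)$ by $0$ on the left and by $a$ on the right. Since $\lambda$ vanishes at both endpoints, $p$ is $C^1$, with $0\le p'=\lambda(p)\le\ell_i(p)$. Take $h_{i,a}(t)=\int_0^tp$. Its infimum is $-\int_0^ap\,dp/\lambda(p)$. ∎

## B Detailed Proofs for Section 4

### B.1 Proof of Theorem 1

Consider an iteration that does not return. Write $d=d_t$, $a_i=\langle g_i,d\rangle$ and $\Lambda_i=\ell_i(2\|g_i\|)$.

**Descent.** We have $\epsilon<D\le n\le s$, so $\theta\le D/2$. By (2),
$$\|d\|\le\tfrac32D,\qquad a_i\ge\tfrac12D^2\ \text{ for all }i,\qquad a_j\ge D^2+\theta s.\tag{5}$$
The step has length $\alpha_t\|d\|\le\|g_i\|/\Lambda_i$ for every $i$. Lemma 1(b) therefore gives
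$$f_i(x_t)-f_i(x_{t+1})\ge\tfrac12\alpha_ta_i>0.\tag{6}$$
The CA distance is $\theta\le\tau$. These facts hold for every $\tau\ge0$.

**Progress per step.** Now let $\tau\ge\epsilon$. Then $\theta/D=\min\{\tau/D,\ D/(2n)\}\ge\epsilon/(2n)$. Put $\omega_j=n/s$, and $\omega_i=1$ for $i\ne j$. By (5),
$$a_i/\|d\|\ge\epsilon/(3\omega_i)\quad\text{for all }i.$$
With $\Lambda=\max_i\omega_i\Lambda_i$, this gives $\alpha_t\|d\|\ge\epsilon/(3\Lambda)$. By (6), each $f_i$ decreases by at least $\epsilon^2/(18\Lambda\omega_i)$.

**Comparison with $\mathcal C_1$.** Fix an index $i_1$ maximizing $M_i(4\Delta_i)$. By (6), Lemma 1(a) and (1), we have $2\|g_i\|\le M_i(4\Delta_i)$ for all $i$. The following tuples are therefore admissible for $4\Delta$:

- $(i,i_1,2\|g_i\|,1)$ for each $i\ne i_1$;
- $(i_1,j,2\|g_{i_1}\|,1)$, if $i_1\ne j$;
- $(j,k,2s,n/s)$, where $k\ne j$ has $\|g_k\|=n$.

The first kind gives $4\Lambda_i\Delta_{\min}\le\mathcal C_1(4\Delta)$ for $i\ne i_1$. The second or third kind handles $i=i_1$. Together,
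$$4\Lambda\min\{\Delta_{\min},\omega_{i_1}\Delta_{i_1}\}\le\mathcal C_1(4\Delta).$$
Each step thus contributes at least $2\epsilon^2/(9\,\mathcal C_1(4\Delta))$ to the sum in Lemma 2(b). The bound follows. ∎

### B.2 Proof of Theorem 3(a)

A geometric median of means estimates all $K$ gradients at a point to accuracy $r$, with failure probability at most $\delta'$, from $\mathcal O((1+\sigma^2/r^2)\log(K/\delta'))$ calls (Minsker, 2015). We call $1+\sigma^2/r^2$ the *cost* of this estimate. We first assume that all estimates meet their stated accuracy.

Write $g_i=\nabla f_i(x_t)$, $\omega_K=\omega$, and $\omega_i=1$ for $i<K$. Abbreviate $\mathcal C_q=\mathcal C_q(16\Delta)$. Note that $N>20\xi$.

**Descent.** Assume inductively that $F\le F(x_0)$ on the polygonal path up to $x_t$. On that path, $\|\nabla^2f_i\|\le\bar L$ for $i<K$. Lines 1 and 2 then give
$$\|\hat g_i-\omega_ig_i\|\le2\xi\ \ (i<K),\qquad\|\hat g_K-\omega g_K\|\le\xi.\tag{7}$$
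Suppose the algorithm does not return, and put $v=\hat d/\|\hat d\|$. By (2) applied to the estimates, $\omega_i\langle g_i,v\rangle\ge2\xi$ for all $i$. Also $\omega_i\ell_i(2\|g_i\|)\le\Lambda$. Hence $\xi/\Lambda\le\|g_i\|/\ell_i(2\|g_i\|)$, and Lemma 1(b) yields
$$f_i(x_t-\eta v)\le f_i(x_t)-\eta\xi/\omega_i\qquad(0\le\eta\le\xi/\Lambda).\tag{8}$$
This closes the induction.

**Correctness of the output.** On return, (7) gives convex weights $\lambda_i$ with $\|\sum_i\lambda_i\omega_ig_i\|\le6\xi$. If $\omega=1$, we are done.

Otherwise $\|\omega g_K\|\ge N-\xi$, while $\|g_i\|\le N$ for $i<K$. Thus $\lambda_K(N-\xi)\le6\xi+(1-\lambda_K)N$, which implies $\lambda_K\le27/40$. So $\sum_i\lambda_i\omega_i\ge13/40$, and normalizing the weights gives $\|d^*(x_t)\|\le240\xi/13<\epsilon$.

**Number of steps.** For $i<K$ and every finite $a\le2M_i$, the tuple $(i,K,a,1)$ is admissible for $16\Delta$. Hence $\Delta_{\min}\bar L\le\mathcal C_3\le\mathcal C_1$.

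In an iteration that does not return, $r\le\xi/\omega\le\|g_K\|/2$. So $s'=2\|\hat g\|+2r$ satisfies $s'\le4\|g_K\|$ and $\omega s'\le2(N+\xi)\le4N$. By (1), the tuple $(K,k,s',\omega)$ is admissible for $16\Delta$, where $k<K$ has $M_k=N$. It follows that
$$\omega^{q-1}\Lambda\min\{\Delta_{\min},\omega\Delta_K\}\le\mathcal C_q\qquad(q=1,3).$$
Let $\omega^{(t)}$ be the value of $\omega$ at step $t$. By (8) and Lemma 2(b) with $i_1=K$, the number $T$ of steps satisfies
$$T\le2\mathcal C_1/\xi^2,\qquad\sum_{t<T}(\omega^{(t)})^2\le2\mathcal C_3/\xi^2.\tag{9}$$

**Sampling cost.** By (8), the path has length at most $\Delta_{\min}/\xi$. So Line 1 makes at most $1+\mathcal C_3/\xi^2$ refreshes, each of cost $1+\sigma^2/\xi^2$.

We claim that Line 2 costs $\mathcal O(1+\sigma^2\omega^2/\xi^2)$ per iteration. Its first level costs at most $2$. Later levels have $r<\sigma$, so their costs sum to $\mathcal O(\sigma^2/r^2)$, where $r$ is the final level. It suffices to show that $r\ge\xi/(3\omega)$ when there is more than one level.

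This is clear if $\omega=1$. Otherwise, the estimate $\hat g'$ at level $2r$ failed the stopping test, so $\|\hat g'\|<2rN/\xi$. Then
$$N/\omega=\|\hat g\|\le\|\hat g'\|+3r\le3rN/\xi,$$
which proves the claim.

By (9), the total cost is at most $CQ$ for a universal $C$. The first refresh and the last iteration are absorbed by Lemma 2(a). Each estimate costs at least $1$, so an accurate run makes at most $CQ$ estimates. Take $\delta'=\delta/(CQ+1)$ and apply a union bound over the index of the first inaccurate estimate. ∎

### B.3 Formal Version and Proof of Theorems 2 and 3(b)

We use the following single-objective result. It combines Theorem 2 of Carmon et al. (2020) with Theorem 3 of Arjevani et al. (2023), the latter in the constant-probability form established in its proof.

**Fact.** There is a universal $c'>0$ with the following property. Let $L,B>0$, $\varsigma\ge0$ and $0<\varepsilon^2\le c'LB$. Consider $C^\infty$ functions $g$, in any dimension, with $L$-Lipschitz gradient, $g(0)=0$ and $\inf g\ge-B$. The oracle returns the exact value and an unbiased gradient with variance at most $\varsigma^2$. Any randomized algorithm that finds $z$ with $\|\nabla g(z)\|\le\varepsilon$ with probability at least $2/3$ on all such instances needs at least $c'LB(\varepsilon^{-2}+\varsigma^2\varepsilon^{-4})$ calls.

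**Theorem 5.** There are universal $c_0,c_1>0$ with the following property. Let $(j,k,s,\omega)$ be admissible for $\Delta/8$, with $\omega s\ge8\epsilon$. Put
$$G=\tfrac18\min\{\Delta_{\min},\omega\Delta_j\},\qquad B=c_0G,\qquad L=c_0\,\omega\,\ell_j(s),$$
and suppose $\epsilon^2\le c_1LB$. Consider an algorithm that, on every instance satisfying Assumptions 1–3, returns with probability at least $2/3$ a point $x$ such that
$$\|d^*(x)\|\le\epsilon,\qquad f_i(x)\le f_i(x_0)+B\quad\text{for all }i.\tag{10}$$
Then it needs at least $c_1LB(\epsilon^{-2}+\omega^2\sigma^2\epsilon^{-4})$ calls.

*Proof.* Let $g$ be as in the Fact, with $\varsigma=\omega\sigma$. Put
$$\kappa=8\epsilon,\qquad n=\omega s\ge\kappa,\qquad E=\max\{G/\omega,\psi_j(s)\}\le\Delta_j/8,\qquad R=2E/s\ge2B/n.$$

**Construction.** Fix two non-decreasing $C^2$ functions $\chi$ and $\Gamma$. The function $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\Gamma$ has $\Gamma'\le1$, equals $t+1$ for $t\le4$, and is constant for $t\ge5$.

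Set $\tilde g=B\,\Gamma(g/B)$. Wherever $g\le5B$, Lemma 1(a) gives $\|\nabla g\|^2\le12LB$. Hence, for a universal $C$,
$$0\le\tilde g\le6B,\qquad\tilde g(0)=B,\qquad\|\nabla\tilde g\|\le\sqrt{12LB},\qquad\|\nabla^2\tilde g\|\le CL.$$
The variable is $x=(z,y,v)$ with $y,v\in\mathbb R$, and $x_0=0$. Using Lemma 3, define
$$\begin{aligned}
f_j(x)&=h_{j,s}(2R+y)+\omega^{-1}\chi(2+y/R)\,\tilde g(z),\\
f_k(x)&=h_{k,n}(2B/n-y)+h_{k,\kappa}(B/\kappa+v),\\
f_i(x)&=h_{i,\kappa_i}(3B/\kappa-v)\qquad(i\ne j,k),
\end{aligned}$$
with $\kappa_i=\kappa$. If $K=2$, omit $v$ and the second term of $f_k$.

**The instance is in the class.** We use here, and record as a standing hypothesis of Theorem 5, that $\psi_i(8\epsilon)\le\Delta_i/8$ for all $i$. It follows from the condition of Theorem 2 when $c\le1/8$.

The initial gaps of $f_j$, $f_k$ and $f_i$ are at most
$$4E+B/\omega+2\psi_j(s),\qquad 3B+4\psi_k(n),\qquad 3B+2\psi_i(\kappa),$$
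respectively. Each is at most $7/8$ of the allowed gap.

The functions $f_i$ and $f_k$ have diagonal Hessians, and their smoothness follows from Lemma 3. The same lemma covers $f_j$ on $y\le-2R$.

On $y\ge-2R$ we have $\partial_yf_j\ge s$, because $\chi'\tilde g\ge0$. By (1),
$$\frac{B}{\omega R^2}\le\frac{c_0s^2}{4E}\le\frac{c_0\,\ell_j(s)}2.$$
Therefore, for universal constants $C'$ and $C''$,
$$\|\nabla^2f_j\|\le\frac{C'}\omega\Big(\frac B{R^2}+\frac{\sqrt{LB}}R+L\Big)\le C''c_0\,\ell_j(s)\le\ell_j(\|\nabla f_j\|),$$
provided $c_0\le\min\{1,1/C''\}$.

One call for $g$ simulates one call for $F$, including exact values. The gradient noise is multiplied by $\omega^{-1}\chi\Gamma'\le\omega^{-1}$, so its variance is at most $\sigma^2$.

**Location of the output.** Let $x$ satisfy (10). Since $h_{i,a}(t)\ge at$, the constraints on $f_i$ and $f_k$ give
$$\kappa v\ge-B,\qquad ny\ge\kappa v-B\ge-2B,$$
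where $v=0$ if $K=2$. Thus $y\ge-R$, so $\chi=1$ and $\chi'=0$ at $x$.

The constraint on $f_j$ now gives $ny+\tilde g(z)\le2B$. Hence $ny\le2B$, $\kappa v\le3B$ and $\tilde g(z)\le4B$. All the functions $h$, and also $\Gamma$, are therefore evaluated on their linear pieces:
$$\nabla f_j=(\nabla g(z)/\omega,\ s,\ 0),\qquad\nabla f_k=(0,-n,\kappa),\qquad\nabla f_i=(0,0,-\kappa).$$

**Stationarity.** Let $w$ be the weights of $d^*(x)$. Put $\lambda=w_j/\omega\ge w_j$ and $\bar w=\sum_{i\ne j,k}w_i$.

The $y$-coordinate gives $|\lambda-w_k|\le\epsilon/n\le1/8$. The $v$-coordinate gives $\bar w\le w_k+1/8$, which is trivial if $K=2$. So
$$1=\bar w+w_k+w_j\le3\lambda+3/8,$$
and $\lambda>1/5$. The $z$-coordinates then give $\|\nabla g(z)\|\le5\epsilon$. The Fact, with $\varepsilon=5\epsilon$, completes the proof. ∎

**Proof of Theorems 2 and 3(b).** Take $c\le1/8$, so that $8\epsilon\le M_i(\Delta_i/8)$ for all $i$. This is the standing hypothesis above.

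For $q\in\{1,3\}$, choose a tuple admissible for $\Delta/8$ whose value in (3) is at least $\mathcal C_q(\Delta/8)/2$. If the supremum is infinite, choose the value arbitrarily large. If $\omega s<8\epsilon$, replace $s$ by $s'=\max\{s,8\epsilon\}$ and $\omega$ by $8\epsilon/s'$. The tuple stays admissible, and neither $s$ nor $\omega$ decreases.

Now $\omega^{q-1}LB$ is $c_0^2$ times the value of the tuple. By Lemma 2(a), $LB\ge c_0^2\epsilon^2/(4c^2)$, so $\epsilon^2\le c_1LB$ when $c$ is small. Theorem 5 with $q=1$ gives the first term of $Q(\Delta/8)$, and with $q=3$ it gives the second. ∎

### B.4 Proof of Corollary 1

Let $N=M_{K-1}<\infty$. A tuple with $s\le N$ has value at most $\Delta_1\ell(N)$. A tuple with $s>N$ has $j=K$, and its best weight is $\omega=N/s$. Hence
$$\mathcal C_q(\Delta)=\sup\big\{\omega^q\,\ell(N/\omega)\min\{\Delta_1,\omega\Delta_K\}:\ 0<\omega\le1,\ \omega\ge N/M_K\big\}.\tag{11}$$
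If $a^q/\ell(a)$ is non-decreasing, the supremum is attained at $\omega=1$ and equals $\Delta_1\ell(N)$. This proves the claim after Theorem 3.

(a) Here $\mathcal C_1=\Delta_1(L_0+L_1N)$. From $\psi(a)\le a/L_1$ and (1), we get
$$L_1^2\Delta_i\le L_1M_i\le L_0+2L_1^2\Delta_i.\tag{12}$$
Apply Theorems 1 and 2.

(b) When $\Delta_K=\infty$, (11) gives $\mathcal C_1=\Delta_1N\sup_{s\ge N}\ell(s)/s$. Apply this formula to $4\Delta$ and to $\Delta/8$.

(c) For gaps at least $1/8$ we have $M_i\asymp_\gamma\Delta_i^{1/(2-\gamma)}$. The expression in (11) with $q=1$ is of order $N^\gamma\omega^{1-\gamma}\min\{\Delta_1,\omega\Delta_K\}$. It is maximized at $\omega=\max\{\Delta_1/\Delta_K,\ N/M_K\}$, which gives the stated formula.

(d) Here $\psi(a)=\frac12\log(1+a^2)$, so $\mathcal C_1=\Delta_1e^{2\Delta_1}$. Apply Theorems 1 and 2. For a single objective, take gradient steps of size $1/\ell(2\|\nabla f\|)$. By Lemma 1(b), for $\epsilon\le1$ each step decreases $f$ by at least $\epsilon^2/10$ while $\|\nabla f\|>\epsilon$. ∎

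## C Detailed Proofs for Iteration-wise CA Distance

### C.1 Upper bound in Theorem 4

Use the notation of Appendix B.1. By (5) and (6), each step decreases $f_1$ by at least $\frac19\min_ia_i/\Lambda_i$. Moreover,
$$\frac{\Lambda_i}{a_i}\le\frac{2L_0+4L_1n}{\epsilon^2}\quad(i\ne j),\qquad\frac{\Lambda_j}{a_j}\le\frac{L_0}{\epsilon^2}+2L_1\min\Big\{\frac s{\epsilon^2},\frac1\theta\Big\}.$$
We have $1/\theta\le\max\{1/\tau,\ 2n/\epsilon^2\}$, $n\le M_{K-1}$ and $s\le M_K$. With (12), this gives
$$\max_i\frac{\Lambda_i}{a_i}\le\frac{2L_0+4L_1\max\{n,\min\{s,\epsilon^2/\tau\}\}}{\epsilon^2}\le\frac{6L_0+8L_1^2\Delta^\tau}{\epsilon^2}.$$
So Algorithm 1 takes at most $72\,\Delta_1(L_0+L_1^2\Delta^\tau)/\epsilon^2$ steps. ∎

### C.2 Lower bound in Theorem 4

Theorem 2 and (12) give the lower bound with $\Delta_{K-1}$ in place of $\Delta^\tau$. It remains to treat the case $\Delta^\tau>\Delta_{K-1}$.

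Let $A=\Delta^\tau$, or let $A$ be arbitrarily large if $\Delta^\tau=\infty$. Then $\Delta_1\le A\le\Delta_K$ and $\tau\le\epsilon^2/(L_1A)$. We construct an instance on which every path (4) needs $\Omega(L_1^2\Delta_1A/\epsilon^2)$ steps.

Rescaling $x$ multiplies $L_1$, $\epsilon$ and $\tau$ by a common factor, and $L_0$ by its square. So we may assume $L_1=3$. Put $\kappa=8\epsilon$ and $\nu=\kappa/A$. Then $\tau\le\kappa\nu$, and $\nu\le\kappa/\Delta_1$ is small when $\epsilon$ is small. All implied constants below are universal.

**Construction.** Write $x=(p,z,y)\in\mathbb R^2\times\mathbb R\times\mathbb R$, with $p=\varrho(\cos\vartheta,\sin\vartheta)$ and $\beta=\vartheta-z$. Let $\zeta$ be a smooth cutoff supported in $[1/2,2]$ and equal to $1$ on $[0.8,1.2]$. Define
$$u=y+\sqrt{1+\varrho^2},\qquad\phi=-u-z+\zeta(\varrho)\Big(\sin\beta+\tfrac12(\varrho-1)^2\Big).$$
Start at a point $x_0$ with $\varrho=1$, $\beta=-2\pi/3$ and $u=0$.

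Let $\Gamma_0\ge-1$ be a $C^2$ function with bounded first and second derivatives and with $\Gamma_0(t)=t$ for $t\ge-1/2$. Set
$$f_K=Ae^u,\qquad f_1=\dots=f_{K-1}=\Delta_1\,\Gamma_0\big(\kappa(\phi-\phi(x_0))/\Delta_1\big).$$

The function $u$ is convex, with $1\le\|\nabla u\|\le\sqrt2$ and $\|\nabla^2u\|\le1$. So $\|\nabla^2f_K\|\le3\|\nabla f_K\|$, and $f_K$ has gap $A$. The function $\phi$ has bounded gradient and Hessian. So $\|\nabla^2f_1\|=\mathcal O(\kappa+\kappa^2/\Delta_1)\le L_0$ for small $\epsilon$, and $f_1$ has gap at most $\Delta_1$.

Let $S$ be the rectangle of pairs $(\varrho,\beta)$ with $\varrho\in[0.9,1.1]$, $\beta\in(-\pi,0)$ modulo $2\pi$, and $\cos\beta\in[-3/4,-1/4]$. Call $x$ *regular* if
$$(\varrho,\beta)\in S,\qquad-1\le u\le0,\qquad\kappa|\phi-\phi(x_0)|\le\Delta_1/2.$$

**The CA direction at a regular point.** The two distinct gradients are $\kappa a$ and $\mu b$, where $a=\nabla\phi$, $b=\nabla u$ and $\mu=Ae^u\in[A/e,A]$. In the orthonormal frame of $(\varrho,\vartheta,z,y)$,
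$$b=\Big(\frac\varrho{\sqrt{1+\varrho^2}},0,0,1\Big),\qquad a=-b+\Big(\varrho-1,\ \frac{\cos\beta}\varrho,\ -1-\cos\beta,\ 0\Big).$$
Since $\langle a,b\rangle<0$, the weight on $\mu b$ is
$$w=\frac{\langle\kappa a,\kappa a-\mu b\rangle}{\|\kappa a-\mu b\|^2}\in(0,1).$$
Hence $\langle\mu b,d^*\rangle=\|d^*\|^2$. Expanding in $\kappa/\mu=\mathcal O(\nu)$ gives $d^*=\kappa(V+\mathcal O(\nu))$, where $V$ is the projection of $a$ onto $b^\perp$. Its relevant components are
$$V_\varrho=\frac{\varrho-1}{\|b\|^2},\qquad V_\vartheta=\frac{\cos\beta}\varrho,\qquad V_z=-1-\cos\beta.$$
Note that $|V_\vartheta|>0.22$. So for small $\nu$, every direction $d=\kappa W$ with $\|d-d^*\|\le\tau$ satisfies
$$W=V+\mathcal O(\nu),\qquad|W_\vartheta|\ge\tfrac15,\qquad\langle\nabla u,W\rangle\le C_1\nu.\tag{13}$$
Taking $d=d^*$ shows that $\|d^*\|\ge\kappa/5>\epsilon$. No regular point is an $\epsilon$-solution.

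**Short steps stay in the rectangle.** For small $\eta$, the step $-\eta W$ changes $(\varrho,\beta)$ by
$$\eta\Big[\Big(-\frac{\varrho-1}{\|b\|^2},\ -1-(1+\varrho^{-2})\cos\beta\Big)+\mathcal O(\nu+\eta)\Big].$$
This vector field points strictly inward on all four sides of $S$. On the two radial sides its inward component is at least $0.05$. Its second component exceeds $0.3$ where $\cos\beta=-3/4$, and is below $-0.4$ where $\cos\beta=-1/4$.

By continuity, within a fixed distance of any side, a short step moves away from that side. From farther away, a short step cannot reach it. Thus there is a universal $\eta_0\in(0,1]$ such that, for small $\nu$, any step with $\eta\le\eta_0$ from a regular point keeps $(\varrho,\beta)$ in $S$.

**Every step incurs a curvature cost.** The function $\eta\mapsto u(x-\eta W)$ is convex. Its second derivative on $[0,\eta_0]$ is bounded below by a positive universal constant, because $|W_\vartheta|\ge1/5$ and the Hessian of $\sqrt{1+\|p\|^2}$ is at least $(1+\|p\|^2)^{-3/2}I$. Together with (13), this gives a universal $c_2>0$ such that, for regular $x$ and **all** $\eta\ge0$,
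$$u(x-\eta W)\ge u(x)-C_1\nu\eta+c_2\,\eta\min\{\eta,\eta_0\}.\tag{14}$$

**Induction along the path.** For a path (4), put $\eta_t=\kappa\alpha_t$ and $H_t=\sum_{r<t}\eta_r$. Let $H^*=\delta_0\Delta_1/\kappa$, where $\delta_0>0$ is a small universal constant. Then $\nu H^*\le\delta_0$, and $H^*\ge\eta_0$ for small $\epsilon$.

Suppose that $x_0,\dots,x_t$ are regular and $H_t\le H^*$. By (4), $u(x_{t+1})\le u(x_0)=0$. Summing (14) gives
$$c_2\sum_{r\le t}\eta_r\min\{\eta_r,\eta_0\}\le C_1\nu H_{t+1}.\tag{15}$$
If $\eta_t>\eta_0$, then $(c_2\eta_0-C_1\nu)\eta_t\le C_1\delta_0$. This is impossible when $C_1\nu\le c_2\eta_0/2$ and $\delta_0<c_2\eta_0^2/(2C_1)$.

So $\eta_t\le\eta_0$, the pair $(\varrho,\beta)$ stays in $S$, and $H_{t+1}\le2H^*$. For small $\delta_0$, (14) gives $u(x_{t+1})\ge-2C_1\delta_0\ge-1$. Since $\phi$ is Lipschitz, we also have $\kappa|\phi(x_{t+1})-\phi(x_0)|=\mathcal O(\delta_0\Delta_1)\le\Delta_1/2$. Hence $x_{t+1}$ is regular.

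**Counting steps.** A path that reaches an $\epsilon$-solution must therefore have a first index $T$ with $H_T>H^*$. All earlier steps have $\eta_r\le\eta_0$. By (15) and the Cauchy–Schwarz inequality,
$$\frac{c_2H_T^2}T\le c_2\sum_{r<T}\eta_r^2\le C_1\nu H_T.$$
It follows that
$$T\ge\frac{c_2H^*}{C_1\nu}=\frac{c_2\delta_0}{64\,C_1}\cdot\frac{\Delta_1A}{\epsilon^2}.$$
Undoing the rescaling gives $T=\Omega(L_1^2\Delta_1A/\epsilon^2)$. Every smallness condition on $\epsilon$ used above depends only on $L_0$, $L_1$ and $\Delta_1$. ∎
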